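\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\UG}{\mathrm{UG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Threshold for Exploiting Asymmetric Feature Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merlin-Arthur classifiers guarantee that the certificates they exchange are informative, up to a factor given by the Asymmetric Feature Correlation (AFC) of the dataset. The AFC is at most $K$, the largest number of certificates in a datapoint. We ask how close to this ceiling it must be before an efficient prover and verifier are sure to be able to use any of it.

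The answer is $K/4$. More generally, let $Z\ge 1$ and $\beta(Z)=Z/(1+\sqrt Z)^2$. As soon as the AFC exceeds $(\beta(Z)+o(1))K$, a randomised polynomial-time algorithm finds certificates that realise an AFC above $Z$. Under the Unique Games Conjecture, the constant $\beta(Z)$ is optimal for every $Z$. The same curve gives the best upper bound on the AFC that an auditor can prove, and the optimal approximation factor for the AFC is $(1/4+o(1))K$. Without the conjecture, our hardness results lose a factor of two.

\medskip\noindent\textbf{Keywords:} Merlin-Arthur classifiers, Formal Interpretability, Semidefinite Programming, Hardness of Approximation
\end{abstract}

\section{Introduction}

An explanation of an automated decision is useful for an audit only if the designer of the system cannot fake it. Formal interpretability therefore looks for guarantees that hold against a dishonest designer. Such guarantees depend on properties of the data, and this raises two computational questions: whether an auditor can verify these properties, and whether a designer can profit when they fail. We answer both for the property on which interactive classification rests.

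\subsection{Interactive Classification}

In a Merlin-Arthur classifier~\cite{WSTZP}, the prover Merlin shows the verifier Arthur a certificate taken from the datapoint, such as a word from a text. Arthur accepts or rejects it as evidence for the class. The pair is \emph{complete} if Merlin convinces Arthur on most in-class datapoints, and \emph{sound} if few out-class datapoints contain a certificate that Arthur accepts. Both quantities can be measured. One would like to infer from them that the certificates have high \emph{precision}, meaning that each of them occurs mostly inside the class.

\subsection{Asymmetric Feature Correlation}

This inference can fail. Take $K$ certificates that occur separately in $K$ in-class datapoints and together in one out-class datapoint. Each of them is uninformative, yet accepting all of them gains $K$ correct answers for one mistake. The Asymmetric Feature Correlation (AFC) is the largest factor that can be gained in this way. It enters the precision bounds of~\cite{WSTZP,NCV}, where it is assumed to be small. The general bound proved in~\cite{WSTZP} says only that it is at most the maximum number $K$ of certificates per datapoint.

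W\"aldchen~\cite{W} argued that a large AFC may be harmless because it is hard to exploit. Under Dense-vs-Random conjectures he derived inapproximability factors $m^{1/8-\epsilon}$ and $m^{1/4-\epsilon}$ for two deception problems with $m$ certificates. For the closely related \textsc{Red-Blue Set Cover} problem there is an $\tilde{\mathcal O}(m^{1/3})$-approximation~\cite{CMV}. These results do not say when deception becomes feasible, and they do not relate its difficulty to the ceiling $K$. An AFC of $1$ leaves nothing to exploit, whereas the example above has AFC $K$ and is easy to spot. We therefore ask:
\begin{quote}
\emph{How large a fraction of $K$ can the AFC be while all of it stays out of reach of efficient algorithms?}
\end{quote}
We show that this fraction is one quarter. Beyond that point, the AFC needed to guarantee an efficient gain of $Z$ is asymptotically $\beta(Z)K$, where
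\[
\beta(Z):=\frac{Z}{(1+\sqrt Z)^2},
\]
see Theorems~\ref{thm:alg} and~\ref{thm:hard}. For example, when $K$ is large, an AFC of $K/2$ can always be exploited up to a factor of about $3+2\sqrt2\approx5.83$, and in the worst case no further.

The constant $1/4$ comes from approximate inclusion-exclusion. If two families of $K$ events have the same probabilities and the same pairwise intersection probabilities, the probabilities of their unions can still differ by a factor of about $K/4$, as in the work of Linial and Nisan~\cite{LN}. Distributions with matching moments that are separated by a disjunction were used by Feldman et al.~\cite{FGRW} to prove hardness of agnostic learning. Our reduction places such a pair in the long-code framework of~\cite{KKMO,AM}. That semidefinite programming should be optimal is in line with Raghavendra's theorem~\cite{R}, which however does not compute the optimal factor and does not treat ratio objectives. Our algorithm combines Hunter's spanning-tree bound for unions~\cite{Hunter} with Gaussian threshold rounding in the style of orthogonal separators~\cite{CMM}. Its main new step is to vary the threshold so as to compare the two classes at every level of correlation.

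\section{Graph Theoretic Formulation}

We use the model of~\cite{W}.

\begin{definition}[Certificate-Selection Instance (CSI)]
A CSI is a graph $G$ on $D_1\cup C\cup D_{-1}$ in which every edge joins a certificate in $C$ to an in-class datapoint in $D_1$ or to an out-class datapoint in $D_{-1}$. It has \emph{width} $K$ if every datapoint has at most $K$ neighbours.
\end{definition}

We write $N(\cdot)$ for neighbourhoods and $N_l(F)=N(F)\cap D_l$. A verifier is given by the set $F\subseteq C$ that he accepts. His best completeness is $|N_1(F)|/|D_1|$ and his soundness error is $|N_{-1}(F)|/|D_{-1}|$. The precision of a certificate is $\PR(\phi)=|N_1(\phi)|/|N(\phi)|$, and its odds against the class are
\[
w(\phi):=\frac{1-\PR(\phi)}{\PR(\phi)}=\frac{|N_{-1}(\phi)|}{|N_1(\phi)|}.
\]

\begin{definition}[Asymmetric Feature Correlation]
For nonempty $F\subseteq C$ let
\[
g(F):=\sum_{x\in N_1(F)}\ \max_{\phi\in N(x)\cap F}w(\phi),
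\qquad
\kappa(F):=\frac{g(F)}{|N_{-1}(F)|}.
\]
The AFC of the instance is $\kappa(G):=\max_F\kappa(F)$. We also set $g(\emptyset)=0$.
\end{definition}

This is the definition in~\cite{W} after cancelling $|N_1(F)|$. If Merlin always sends the least precise accepted certificate, then the average odds of his certificates are $\kappa(F)$ times the odds $|N_{-1}(F)|/|N_1(F)|$ that an auditor observes. Certificates that occur in only one class add nothing to $g$, so we assume that every certificate occurs in both. Then
\begin{equation}\label{eq:single}
g(\{\phi\})=|N_{-1}(\phi)|.
\end{equation}
Hence single certificates have $\kappa(\{\phi\})=1$, and $g(F)\le\sum_{\phi\in F}|N_{-1}(\phi)|\le K|N_{-1}(F)|$ gives the known bound $\kappa(G)\le K$.

\subsection{Exploiting and Auditing}

The deceiver and the auditor face complementary tasks. Both have parameters $K$, $\alpha\in(0,1)$ and $Z\ge1$.

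\begin{definition}[\textsc{Exploit}$(K,\alpha,Z)$]\leavevmode
\begin{description}
\item[Given:] A CSI $G$ of width $K$ with $\kappa(G)>\alpha K$.
\item[Task:] Find $F\subseteq C$ with $\kappa(F)>Z$.
\end{description}
\end{definition}

\begin{definition}[\textsc{Audit}$(K,\alpha,Z)$]\leavevmode
\begin{description}
\item[Given:] A CSI $G$ of width $K$ with $\kappa(G)\le Z$.
\item[Task:] Prove that $\kappa(G)\le\alpha K$.
\end{description}
The problem \emph{has short proofs} if some language in $\NP$ contains all instances of width $K$ with $\kappa(G)\le Z$ and none with $\kappa(G)>\alpha K$.
\end{definition}

\section{Approximability Bounds}

A single algorithm solves both problems when $\alpha>\beta(Z)$ and $K$ is large.

\begin{theorem}\label{thm:alg}
For every $\epsilon\in(0,1)$ there are $K_0$ and an algorithm with the following properties. Given $K\ge K_0$ and a CSI $G$ of width $K$, it runs in time polynomial in $K$ and the size of $G$. It deterministically computes a number $\hat\kappa\ge\kappa(G)$. It then samples a set $F$ which, with probability at least $2/3$, satisfies
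\[
\hat\kappa\le\bigl(\beta(\kappa(F))+\epsilon\bigr)K.
\]
\end{theorem}

Since $\beta$ is increasing, the set $F$ solves \textsc{Exploit}$(K,\beta(Z)+\epsilon,Z)$ and the number $\hat\kappa$ solves \textsc{Audit}$(K,\beta(Z)+\epsilon,Z)$, for all $Z$ at once.

The proof rests on the fact that a Gaussian threshold can be tuned to a prescribed correlation $a$. Vectors with smaller correlations cross it one at a time, while vectors with a larger common component cross it in groups. Let $\bar\Phi$ be the standard normal tail, and put
\[
t_a:=\sqrt{\frac{2\ln K}{1-a}},\qquad p_a:=\bar\Phi(t_a).
\]

\begin{lemma}\label{lem:gauss}
Fix $\eta\in(0,1/2)$ and let $K$ be sufficiently large. Let $a\in[\eta,1-\eta]$, let $e_1,\dots,e_k$ be unit vectors with $k\le K$, and let $\gamma$ be a standard Gaussian vector. Let $\mathcal E$ be the event that $\ip{\gamma}{e_i}\ge t_a$ for some $i$.
\begin{enumerate}
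\item[(i)] If $\ip{e_i}{e_j}\le a-\eta$ for all $i\ne j$, then $\Prob[\mathcal E]\ge(1-\eta)kp_a$.
\item[(ii)] If some unit vector $e$ has $\ip{e_i}{e}\ge\sqrt{a+\eta}$ for all $i$, then $\Prob[\mathcal E]\le\eta Kp_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=t_a$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $a$.

(i) Let $\rho=a-\eta$. By Slepian's inequality~\cite{Slepian}, raising the correlations of standard jointly Gaussian variables cannot increase the probability that their maximum reaches $t$. It thus suffices to treat $X_i=\sqrt\rho\,Y_0+\sqrt{1-\rho}\,Y_i$ with independent standard normal $Y_0,\dots,Y_k$. Put $Y'=\sqrt{1-\rho}\,Y_0-\sqrt\rho\,Y_1$. Then $X_1,Y',Y_2,\dots,Y_k$ are independent standard normal, and
\[
X_i=\rho X_1+\sqrt{\rho(1-\rho)}\,Y'+\sqrt{1-\rho}\,Y_i\qquad(i\ge2).
\]
Condition on $X_1\ge t$. With probability $1-o(1)$ we have $X_1\le t+1$, $Y'\le\sqrt t$ and $\max_{i\ge2}Y_i\le\sqrt{2\ln K}=t\sqrt{1-a}$. Since $\sqrt{(1-\rho)(1-a)}\le1-\rho-\eta/2$, this gives
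\[
X_i\le(1-\eta/2)t+1+\sqrt t<t\qquad(i\ge2).
\]
So with probability $(1-o(1))p_a$, the variable $X_1$ is the only one that reaches $t$. The same holds for each index, and these $k$ events are disjoint.

(ii) Let $s=t\sqrt{a+\eta/2}$. We have $\bar\Phi(s)\le e^{-at^2/2-\eta t^2/4}$, while $Kp_a\ge e^{-at^2/2}/(3t)$ for large $t$. Hence $\Prob[\ip{\gamma}{e}\ge s]=o(Kp_a)$. Next, $\ip{\gamma}{e}$ is the sum of $\ip{e_i}{e}\ip{\gamma}{e_i}$ and an independent centred normal variable of variance at most $1$. As $t\sqrt{a+\eta}-s\ge\eta t/4$,
\[
\Prob\bigl[\ip{\gamma}{e_i}\ge t,\ \ip{\gamma}{e}<s\bigr]\le p_a\,\bar\Phi(\eta t/4)=o(p_a).
\]
A union bound over $i$ gives $\Prob[\mathcal E]=o(Kp_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $\eta\le\epsilon^3/128$ with $1/\eta$ an integer, and take $K_0$ from Lemma~\ref{lem:gauss}.

\emph{The relaxation.}
For each $x\in D_1$, sort $N(x)$ so that $w(\phi_1)\ge\dots\ge w(\phi_k)$. Give the prefix $A=\{\phi_1,\dots,\phi_i\}$ the weight $c_A=w(\phi_i)-w(\phi_{i+1})$, where $w(\phi_{k+1})=0$. Summing over the prefixes of all $x$ and using~\eqref{eq:single}, we get
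\begin{equation}\label{eq:layers}
g(F)=\sum_Ac_A\,\mathbf 1[A\cap F\ne\emptyset],
\qquad
\sum_{A\ni\phi}c_A=|N_{-1}(\phi)|,
\qquad |A|\le K.
\end{equation}
We introduce vectors $v_\phi$ for $\phi\in C$ and $u_y$ for $y\in D_{-1}$. Let
\[
H(A):=\sum_{\phi\in A}\|v_\phi\|^2-\max_T\sum_{\{\phi,\psi\}\in T}\ip{v_\phi}{v_\psi},
\]
where $T$ ranges over the spanning trees of the complete graph on $A$. We maximise $\sum_Ac_AH(A)$ subject to
\[
K\sum_{y\in D_{-1}}\|u_y\|^2\le1,\qquad
\ip{u_y}{v_\phi}\ge\|v_\phi\|^2\ \ (\phi\in N(y)),\qquad
\ip{v_\phi}{v_\psi}\ge0\ \ (\phi,\psi\in C).
\]
Given $F$, take a vector $e$ with $\|e\|^2=1/(K|N_{-1}(F)|)$. Assign it to all members of $F$ and $N_{-1}(F)$, and assign $0$ to everything else. This is feasible and has $H(A)=\|e\|^2\,\mathbf 1[A\cap F\neq\emptyset]$, so the optimum is at least $\kappa(G)/K$.

The objective is concave in the Gram matrix. Its value and a supergradient are obtained from maximum spanning trees. The ellipsoid method~\cite{GLS} therefore finds a feasible solution whose value $\sigma$ is within $\eta$ of the optimum. We output $\hat\kappa:=K(\sigma+\eta)\ge\kappa(G)$.

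\emph{Two correlation profiles.}
Write $\ell_\phi=\|v_\phi\|^2$ and $z_y=\|u_y\|^2$. By Cauchy-Schwarz, $\ell_\phi\le z_y\le1$ for $\phi\in N(y)$. Certificates with $\ell_\phi=0$ do not affect $H$, and we leave them out from now on. Order $C$ by non-increasing $\ell_\phi$. For $\phi\in A$, let $\rho_{A,\phi}\in[0,1]$ be the largest cosine between $v_\phi$ and the vector of an earlier member of $A$, or $0$ if there is none. Define
\begin{align*}
V&:=\sum_y\sum_{\phi\in N(y)}\ell_\phi,\\
B(a)&:=\sum_Ac_A\sum_{\phi\in A}\ell_\phi\,\mathbf 1[\rho_{A,\phi}\le a],\\
R(a)&:=\sum_y\sum_{\phi\in N(y)}\ell_\phi\,\mathbf 1[\ell_\phi\le az_y].
\end{align*}
The functions $B$ and $R$ are non-decreasing, and $B\le V$ by~\eqref{eq:layers}.

Join each $\phi\in A$ other than the first to an earlier $\psi$ that attains $\rho_{A,\phi}$. This gives a spanning tree, and $\ip{v_\phi}{v_\psi}\ge\rho_{A,\phi}\ell_\phi$ because $\ell_\psi\ge\ell_\phi$. Thus $H(A)\le\sum_{\phi\in A}\ell_\phi(1-\rho_{A,\phi})$, and
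\begin{equation}\label{eq:B}
\sigma\le\int_0^1B(a)\,da.
\end{equation}
For $\phi\in N(y)$ we have $z_y=\ell_\phi\bigl(1+\int_{\ell_\phi/z_y}^1a^{-2}\,da\bigr)$. Summing over these pairs and using $|N(y)|\le K$ gives
\begin{equation}\label{eq:R}
V+\int_0^1\frac{R(a)}{a^2}\,da\le K\sum_yz_y\le1.
\end{equation}
In particular, $\sigma\le V\le1$.

\emph{Rounding.}
For $a\in\{\eta,2\eta,\dots,1-\eta\}$, draw a uniform $\lambda\in(0,1)$ and an independent standard Gaussian vector $\gamma$, and let
\[
F_a:=\bigl\{\phi:\ \ell_\phi\ge\lambda,\ \ip{\gamma}{v_\phi}\ge t_a\|v_\phi\|\bigr\}.
\]
Given $\lambda$, the members of $A$ with $\ell_\phi\ge\lambda$ and $\rho_{A,\phi}\le a-\eta$ have pairwise cosines at most $a-\eta$. We apply Lemma~\ref{lem:gauss}(i) to them, average over $\lambda$ and sum over $A$ to obtain
\begin{equation}\label{eq:gain}
\E\,g(F_a)\ge(1-\eta)p_aB(a-\eta)\ge p_a\bigl(B(a-\eta)-\eta\bigr).
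\end{equation}
Now fix $y\in D_{-1}$. Each $\phi\in N(y)$ with $\ell_\phi\le(a+\eta)z_y$ is selected with probability $p_a\ell_\phi$. The other members of $N(y)$ have cosine at least $\sqrt{\ell_\phi/z_y}\ge\sqrt{a+\eta}$ with $u_y$, and they can be selected only if $\lambda\le z_y$. By Lemma~\ref{lem:gauss}(ii), the probability that any of them is selected is at most $z_y\eta Kp_a$. Summing over $y$,
\begin{equation}\label{eq:loss}
\E\,|N_{-1}(F_a)|\le p_a\bigl(R(a+\eta)+\eta\bigr).
\end{equation}

Both random variables lie in $[0,K|D_{-1}|]$, and $p_a\ge K^{-\mathcal O(1/\eta)}$. We draw polynomially many samples for each $a$. By Hoeffding's inequality, with probability at least $2/3$ all the empirical means are within $\eta p_a$ of the expectations. Assume that this happens. We output the set $F$ with the largest $\kappa(F)$ among the nonempty samples and one singleton, and write $Z=\kappa(F)\ge1$. Every sample satisfies $g(F_a)\le Z|N_{-1}(F_a)|$. With $M:=\min(V,ZR)$, the bounds~\eqref{eq:gain} and~\eqref{eq:loss} therefore give
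\[
B(a-\eta)\le M(a+\eta)+4Z\eta
\]
at all grid points $a$. By monotonicity, $B(a)\le M(a+3\eta)+4Z\eta$ for all real $a\in[0,1-3\eta]$. Hence~\eqref{eq:B} yields
\begin{equation}\label{eq:M}
\sigma\le\int_0^1M(a)\,da+7Z\eta.
\end{equation}

\emph{The trade-off.}
Let $b=1/(1+\sqrt Z)$, so that $Zb^2=(1-b)^2=\beta(Z)$. For all $a\in(0,1]$,
\[
M(a)\le\frac{b^2}{a^2}\,ZR(a)+\max\Bigl(0,\,1-\frac{b^2}{a^2}\Bigr)V.
\]
Indeed, the right-hand side is at least $ZR(a)$ when $a\le b$, and it is a convex combination of $ZR(a)$ and $V$ otherwise. Since $\int_b^1(1-b^2/a^2)\,da=(1-b)^2$, inequality~\eqref{eq:R} gives
\[
\int_0^1M(a)\,da\le\beta(Z)\Bigl(\int_0^1\frac{R(a)}{a^2}\,da+V\Bigr)\le\beta(Z).
\]
If $Z\le16/\epsilon^2$, then~\eqref{eq:M} shows that $\sigma+\eta\le\beta(Z)+8Z\eta\le\beta(Z)+\epsilon$. Otherwise $\beta(Z)\ge1-2/\sqrt Z\ge1-\epsilon/2$, and the same bound follows from $\sigma\le1$.
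\end{proof}

\section{Inapproximability Bounds}

A \emph{unique game} consists of a bipartite multigraph $(W,U,E)$ that is regular on $W$, and a permutation $\pi_e$ of $[L]$ for each edge. A labelling $\Lambda:W\cup U\to[L]$ satisfies the edge $e=(v,u)$ if $\pi_e(\Lambda(v))=\Lambda(u)$. For $c\in(0,1]$ we consider the following statement.
\begin{quote}
$\UG(c)$: For every $\zeta>0$ there is an $L$ for which it is $\NP$-hard to distinguish two cases. In the first, some labelling satisfies all edges at a $(c-\zeta)$-fraction of the vertices of $W$. In the second, no labelling satisfies more than a $\zeta$-fraction of the edges.
\end{quote}
The statement $\UG(1/2)$ is a theorem of Bhangale and Khot~\cite{BK}, which builds on the 2-to-2 Games Theorem~\cite{KMS}. Khot and Regev~\cite{KR} derived $\UG(1)$ from the Unique Games Conjecture~\cite{Khot}. A proof of the conjecture has been announced in~\cite{OAI}, but we keep it as an explicit assumption.

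\begin{theorem}\label{thm:hard}
Assume $\UG(c)$, and let $K\ge2$, $Z\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] \textsc{Exploit}$(K,c\beta(Z),Z+\epsilon)$ has no randomised polynomial-time algorithm unless $\NP=\RP$.
\item[(ii)] \textsc{Audit}$(K,c\beta(Z),Z+\epsilon)$ does not have short proofs unless $\NP=\coNP$.
\end{enumerate}
\end{theorem}

Increasing $Z$ by at most $\epsilon/2$ and halving $\epsilon$ only makes both problems easier, so we take $Z$ to be rational.

We begin with two distributions on subsets of $[K]$, which we identify with $\{0,1\}^K$. As before let $b=1/(1+\sqrt Z)$, and put
\[
r=\lceil bK\rceil\le K-1,\qquad p=\frac1{K+1-r},\qquad q=\frac{pK}{r}\le1.
\]
Under $P$, the set is all of $[K]$ with probability $p\frac{r-1}{K-1}$ and a uniform singleton otherwise. Under $Q$, it is a uniform $r$-subset with probability $q$ and empty otherwise. Under both, a given element is present with probability $p$ and a given pair with probability $p\frac{r-1}{K-1}$. So any two bits have the same joint law under $P$ and $Q$, although only $Q$ can produce the empty set. We will also need the bound
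\begin{equation}\label{eq:omega}
\omega:=\frac qZ+\Bigl(1-\frac1Z\Bigr)p=p+\frac{p(K-r)}{rZ}<\frac1{(1-b)K}+\frac1{bZK}=\frac1{\beta(Z)K}.
\end{equation}

Let $\mu$ be the product Bernoulli$(p)$ measure on $\{0,1\}^L$. For $\theta\in(0,1)$, let $S$ be the noise operator that resamples each bit from Bernoulli$(p)$ with probability $\theta$. Let $\E_i$ average over bit $i$, and let $\Inf_i(f)=\|f-\E_if\|_2^2$. We use two standard facts, both uniform in $L$~\cite[Chapters 8 and 10]{OD}. First, $\sum_i\Inf_i(Sf)\le1/\theta$ whenever $|f|\le1$. Second, by hypercontractivity there is $\nu=\nu(p,\theta)\in(2,3]$ with $\|Sf\|_\nu\le\|f\|_2$ for all $f$.

Drawing $L$ independent columns from $P$ or from $Q$ gives a matrix with rows $\xi^1,\dots,\xi^K\in\{0,1\}^L$. The next lemma is an invariance principle in the sense of~\cite{MOO}. We include the short replacement proof, a version of which appears in~\cite{OW}.

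\begin{lemma}\label{lem:inv}
There is $\tau>0$, independent of $L$, with the following property. If $f_1,\dots,f_K:\{0,1\}^L\to[0,1]$ satisfy $\Inf_i(Sf_j)\le\tau$ for all $i$ and $j$, then the expectations of $\prod_j\bigl(1-S^2f_j(\xi^j)\bigr)$ under $P$ and $Q$ differ by at most $\theta$.
\end{lemma}

\begin{proof}
We change the law of the columns from $P$ to $Q$ one at a time. Every row has law $\mu$ throughout. When changing column $i$, write $h_j=1-S^2f_j$ as $\E_ih_j+\Delta_j$ and expand the product. All factors are bounded by $1$ in absolute value.

A term with at most two factors $\Delta_j$ depends on at most two bits of column $i$, so its expectation does not change. By H\"older's inequality, the expectation of any other term is at most $\max_j\E|\Delta_j|^3$ in absolute value. Since $\Delta_j=-S(Sf_j-\E_iSf_j)$, we have
\[
\E|\Delta_j|^3\le\E|\Delta_j|^\nu\le\Inf_i(Sf_j)^{\nu/2}\le\tau^{\nu/2-1}\,\Inf_i(Sf_j).
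\]
The total change over all columns is thus at most $2^{K+1}K\tau^{\nu/2-1}/\theta$, which is at most $\theta$ for small $\tau$.
\end{proof}

This yields hard instances in which no single certificate carries any information about the class.

\begin{proposition}\label{prop:gap}
Assume $\UG(c)$ and let $\delta\in(0,1)$. Consider CSIs of width $K$ with $|D_1|=|D_{-1}|=n$ in which every certificate has precision exactly $1/2$. It is $\NP$-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $F^*$ has $|N_1(F^*)|\ge(c-\delta)n$ and $|N_{-1}(F^*)|\le(\omega+\delta)n$.
\item[No:] Every $F$ has $|N_1(F)|\le Z|N_{-1}(F)|+\delta n$.
\end{description}
\end{proposition}

\begin{proof}
Fix a positive rational $\theta\le\delta/(4K)$, take $\tau$ from Lemma~\ref{lem:inv}, and let $\zeta<\min\bigl(\delta/4,\theta^2\tau^2/(4K)\bigr)$. We reduce from unique games with this $\zeta$. By duplicating edges we may assume that $|E|\ge4/\delta$.

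\emph{Construction.}
The certificates are $C=[K]\times W\times\{0,1\}^L$. A random \emph{star} consists of a vertex $u\in U$, chosen proportionally to its degree, and independent uniform edges $e_j=(v_j,u)$ for $j\in[K]$. We generate three kinds of datapoints from a random star.
\begin{itemize}
\item For a \emph{$P$-datapoint}, draw the rows $\xi^1,\dots,\xi^K$ with columns from $P$. Apply the noise twice to each row, independently, to obtain $\tilde\xi^j$. The datapoint contains the certificates $(j,v_j,\tilde\xi^j\circ\pi_{e_j})$ for $j\in[K]$.
\item A \emph{$Q$-datapoint} is generated in the same way from $Q$.
\item For a \emph{diagonal datapoint}, draw $\xi\sim\mu$. The datapoint contains $(j,v_1,\xi)$ for $j\in[K]$.
\end{itemize}
An in-class datapoint is a $P$-datapoint. An out-class datapoint is a $Q$-datapoint with probability $1/Z$ and diagonal otherwise. Each of the three kinds contains $(j,v,\xi)$ with the same probability $\Prob[v_1=v]\,\mu(\xi)$.

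To turn this into a graph, list every star at $u$ exactly $\lceil|E|^K\deg(u)^{1-K}\rceil$ times. The list has polynomial length and is symmetric in the $K$ positions. A uniform entry is within total variation distance $1/|E|$ of a random star. The remaining random choices have rational probabilities with a constant common denominator. We can therefore list the same polynomial number $n$ of datapoints in each class so that every certificate has precision exactly $1/2$. Below we calculate with random stars, which changes each probability by at most $\delta/4$.

\emph{Yes case.}
Suppose $\Lambda$ satisfies all edges at $W'\subseteq W$, where $|W'|\ge(c-\zeta)|W|$. Let
\[
F^*=\{(j,v,\xi):\ v\in W',\ \xi_{\Lambda(v)}=1\}.
\]
The $j$-th certificate of a $P$- or $Q$-datapoint lies in $F^*$ exactly when $v_j\in W'$ and $\tilde\xi^j_{\Lambda(u)}=1$. The noise touches column $\Lambda(u)$ with probability at most $2K\theta$.

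Under $P$, this column contains a $1$. The position $j$ of its first $1$ is independent of the star, and $v_j$ is uniform on $W$. So a $P$-datapoint meets $F^*$ with probability at least $c-\zeta-2K\theta$. A $Q$-datapoint meets $F^*$ with probability at most $q+2K\theta$, and a diagonal one with probability at most $p$. Both claimed bounds follow.

\emph{No case.}
Given $F$, let $f_{j,v}(\xi)=\mathbf 1[(j,v,\xi)\in F]$. For $u\in U$, let $f_{j,u}(\xi)$ be the average of $f_{j,v}(\xi\circ\pi_e)$ over the edges $e=(v,u)$. Given $u$, a $P$- or $Q$-datapoint avoids $F$ with probability $\E\prod_j\bigl(1-S^2f_{j,u}(\xi^j)\bigr)$.

Call $u$ \emph{influential} if $\Inf_i(Sf_{j,u})>\tau$ for some $i$ and $j$, and label it with such an $i$. Influences are convex and at most $1$. So at least a $\tau/2$-fraction of the edges $e=(v,u)$ at an influential $u$ have $\Inf_{\pi_e^{-1}(i)}(Sf_{j,v})\ge\tau/2$. For each $v\in W$, at most $2K/(\theta\tau)$ coordinates have influence at least $\tau/2$ on one of the functions $Sf_{j,v}$. Label $v$ with a uniformly random one of them, and label all remaining vertices arbitrarily.

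If $u$ were influential with probability more than $\theta$, this labelling would satisfy an expected fraction of at least $\theta^2\tau^2/(4K)>\zeta$ of the edges, which is impossible. By Lemma~\ref{lem:inv}, the probabilities that a $P$-datapoint and a $Q$-datapoint meet $F$ thus differ by at most $2\theta$. For the listed stars they differ by at most $2\theta+\delta/2\le\delta$. The first of them is $|N_1(F)|/n$ and the second is at most $Z|N_{-1}(F)|/n$.
\end{proof}

Because of the additive error, a No instance may still have a large AFC that is realised on a tiny part of the data. The last step removes these parts.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By~\eqref{eq:omega} we can choose a rational $\eta\in(0,1)$ with
\[
(1-\eta)(Z+\epsilon)\ge Z+\frac\epsilon2
\qquad\text{and}\qquad
\frac{c-(K+2)\eta}{\omega+\eta}>c\beta(Z)K.
\]
Let $G$ be an instance from Proposition~\ref{prop:gap} with $\delta=\eta^2\epsilon/(2Z+\epsilon)\le\eta$. Call $X\subseteq D_1$ \emph{small} if $|X|\le\eta^2n$. Let $G_X$ arise from $G$ by deleting $X$ and every certificate that has more than an $\eta$-fraction of its in-class neighbours in $X$. The instance $G_X$ has width $K$, and its certificates have odds $1\le w(\phi)\le1/(1-\eta)$. If no certificate remains, we set $\kappa(G_X)=1$.

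Suppose that $G$ is a Yes instance and $X$ is small. The deleted certificates have at most $K|X|/\eta\le K\eta n$ in-class neighbours in total. The surviving part of $F^*$ therefore covers at least $(c-\delta-K\eta-\eta^2)n$ in-class datapoints of $G_X$, and
\begin{equation}\label{eq:yes}
\kappa(G_X)\ge\frac{c-(K+2)\eta}{\omega+\eta}>c\beta(Z)K.
\end{equation}

A \emph{peeling step} takes a set $F$ that has $\kappa(F)>Z+\epsilon$ in $G_X$ and replaces $X$ by $X\cup N_1(F)$. It adds at least $(Z+\epsilon/2)|N_{-1}(F)|>0$ new points to $X$. Start from $X=\emptyset$, and let $\bar F$ be the union of the sets used so far. In $G$ we then have $X=N_1(\bar F)$ and $|X|\ge(Z+\epsilon/2)|N_{-1}(\bar F)|$. If $G$ is a No instance, it follows that
\[
|X|\le\frac{Z}{Z+\epsilon/2}\,|X|+\delta n,
\qquad\text{so}\qquad|X|\le\eta^2n.
\]
Thus on a No instance every sequence of peeling steps keeps $X$ small.

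(i) Given an algorithm for \textsc{Exploit}, we use it to perform peeling steps for as long as $X$ is small. We stop each call at its time bound, check its output, and repeat it to make failure unlikely. There are at most $n$ steps. On a Yes instance, \eqref{eq:yes} shows that with high probability we reach a set $X$ that is not small. On a No instance we never do. Hence $\NP=\RP$.

(ii) On a No instance, a maximal sequence of peeling steps ends in a small $X$ with $\kappa(G_X)\le Z+\epsilon$. If \textsc{Audit} has short proofs, there is then a short proof that $\kappa(G_X)\le c\beta(Z)K$. By~\eqref{eq:yes}, a Yes instance has no small $X$ with such a proof. So $X$ and the proof together certify that $G$ is a No instance, and $\NP=\coNP$.
\end{proof}

The two theorems together determine how well the AFC can be approximated.

\begin{corollary}
On CSIs of width $K$, the AFC can be approximated within a factor $(1/4+o(1))K$ in polynomial time: deterministically for its value, and with randomisation for a set that realises it. Under the Unique Games Conjecture and $\NP\ne\coNP$, no factor below $K/4$ is possible for the value, for any fixed $K$. Under the conjecture and $\NP\ne\RP$, the same holds for finding a set. Without the conjecture, both lower bounds hold with $K/8$.
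\end{corollary}

\begin{proof}
We have $\beta(Z)/Z=(1+\sqrt Z)^{-2}\le1/4$ for $Z\ge1$. The output of Theorem~\ref{thm:alg} has $\kappa(F)\ge1$, so
\[
\kappa(F)\le\kappa(G)\le\hat\kappa\le(1/4+\epsilon)K\,\kappa(F).
\]
Conversely, an approximation factor of $cK/(4(1+\epsilon))$ solves \textsc{Audit}$(K,c/4,1+\epsilon)$ in the value version and \textsc{Exploit}$(K,c/4,1+\epsilon)$ in the search version. Now apply Theorem~\ref{thm:hard} with $Z=1$ and $c\in\{1/2,1\}$.
\end{proof}

\section{Discussion and Outlook}

The results support the view of~\cite{W} that computational hardness protects interactive classification. Take $Z=c=1$ and a small $\delta$ in Proposition~\ref{prop:gap}. A Yes instance then admits a verifier with completeness close to $1$ and soundness error below $4/K$, although every certificate has precision $1/2$. Yet it is hard to find any verifier whose completeness exceeds his soundness error by more than $\delta$. This protection ends when the AFC passes $K/4$. Even then, the gain that an efficient deceiver can count on stays bounded as long as the AFC is at most a fixed fraction $\alpha<1$ of $K$.

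For the auditor the same results are a limitation. It was suggested in~\cite{W} that the structure of a dataset might be used to improve the bound $\kappa(G)\le K$. Our semidefinite program does so, by a factor close to four when the true AFC is close to $1$. Under the assumptions of Theorem~\ref{thm:hard} with $c=1$, no method that applies to all datasets can do better. This remains true if the owner of the data has unlimited time to prepare a proof that the auditor can check efficiently. Substantially smaller bounds must therefore rely on special properties of the data.

Several caveats apply. The hardness is worst-case and is proved for constant $K$. The algorithm needs the certificate graph explicitly, which rules out families such as all pixel subsets of an image. Moreover, the definition of the AFC contains no completeness requirement, so the set that the algorithm finds may cover few in-class datapoints.

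Our two bounds meet only as $K\to\infty$. For odd $K$ and $Z=1$, the distributions $P$ and $Q$ give $1/\omega=(K+1)^2/(4K)$, and we do not know the exact threshold for any fixed $K$. It would also be interesting to determine the curve when the two classes have different widths, or when the deceiver must reach a prescribed completeness.

\section{Conclusion}

We asked at what point the Asymmetric Feature Correlation of a dataset becomes usable by an efficient prover and verifier. With $K$ certificates per datapoint, and under the Unique Games Conjecture, the threshold is asymptotically $K/4$, and a gain of $Z$ can be guaranteed from $ZK/(1+\sqrt Z)^2$ onwards. One semidefinite program attains this curve. In the worst case it is optimal both for a deceiver who wants to exploit the AFC and for an auditor who wants to bound it.

\end{document}
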